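# How Optimistic Is Matrix Stochastic Gradient? Tight Bounds for Stochastic PCA with Small Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix Stochastic Gradient (MSG) solves $k$-dimensional stochastic PCA to accuracy $\epsilon$ from $O(k/\epsilon^2)$ samples. Warmuth and Kuzmin's algorithm has an "optimistic" guarantee, which improves to $O(k/\epsilon)$ when the optimal loss $L^*$ is $O(\epsilon)$. Cotter's thesis identifies this as the one difference between the two guarantees. We determine how much of it can be removed.

With the best constant step size, the number of samples which MSG needs is, up to constant factors,
$$\frac{k}{\epsilon}+\frac{k}{\epsilon^2}\min\left\{1,\ \frac{L^*}{\epsilon},\ kL^*\right\}.$$
The lower bound is attained by one i.i.d. distribution for all step sizes at once. The upper bound holds even for adversarial data.

We also prove a lower bound for every step-size schedule. For large $k$ it equals $k/\epsilon^{3/2}$ when $L^*=\epsilon$, and this exponent is optimal. Replacing the Frobenius norm by any other trace-form regularizer with bounded slope does not recover the optimistic rate either. These bounds concern the averaged iterate. We show that the last iterate under geometrically decaying steps escapes them.

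## 1 Overview

A convergence rate is called *optimistic* if it improves when the best solution has small loss. For PCA this is a natural thing to ask, since one usually runs it in the hope that a few directions explain nearly all of the variance.

Cotter [4, Chapters 5 and 6] compares two algorithms for the convex relaxation of stochastic PCA. Warmuth and Kuzmin's algorithm [13] is mirror descent with the von Neumann entropy, and has suboptimality $O(\sqrt{kL^*/T}+k/T)$ after $T$ samples. MSG, due to Arora, Cotter and Srebro [2], is projected stochastic gradient descent, and is shown to have suboptimality $O(\sqrt{k/T})$.

This comparison is between upper bounds. It leaves open whether a better analysis, a better step size or a nearby regularizer would close the gap. Nie, Kotłowski and Warmuth [11] later proved that a gap exists for fixed step sizes and adversarially ordered data. That result says nothing about i.i.d. data, and to our knowledge it has no matching upper bound.

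We will show that, for $T\ge k$, the worst-case rate of MSG with the best constant step size is
$$\Theta\left(\frac kT+\min\left\{\sqrt{\frac kT},\ \left(\frac{kL^*}{T}\right)^{1/3},\ k\sqrt{\frac{L^*}{T}}\right\}\right).\tag{1}$$
Thus MSG does benefit from a small optimal loss, but much later than Warmuth and Kuzmin's algorithm does. If $L^*=\epsilon\ge 1/k$, then the bound of [4] cannot be improved by more than a constant. If $L^*=1/k$ and $\epsilon\le 1/k^2$, then MSG needs $\Omega(k)$ times as many samples as Warmuth and Kuzmin's algorithm, whatever its schedule.

| | Overall | $L=c\epsilon/\log\frac1\epsilon$, $k\ge\frac1\epsilon$ |
|---|---|---|
| Warmuth & Kuzmin [13] | $O\big(\frac k\epsilon+\frac{kL}{\epsilon^2}\big)$ | $k/\epsilon$ |
| MSG, previous bound [2, 4] | $O\big(\frac{k}{\epsilon^2}\big)$ | $k/\epsilon^2$ |
| MSG, best constant step | $\Theta\big(\frac k\epsilon+\frac k{\epsilon^2}\min\{1,\frac L\epsilon,kL\}\big)$ | $k/\epsilon^2$ (tight) |
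| MSG, best schedule | $\Omega\big(\frac k\epsilon+\frac k{\epsilon^2}\min\{1,\sqrt L+\frac L{\sqrt\epsilon},kL\}\big)$ | $k/\epsilon^{3/2}$ (tight) |
| MSG, last iterate, geometric steps | | $k/\epsilon$ |

*Table 1: Samples needed for expected suboptimality $\epsilon$ on all distributions with $L^*\le L$. The last three rows are proved here. The right-hand column omits logarithmic factors, and $c$ is a small constant.*

Section 2 fixes the notation. Section 3 presents the lower bounds, and Section 4 the upper bounds which match them. We compare with earlier work in Section 5, and collect the proofs in Section 6.

## 2 Objective

Samples $x_1,x_2,\dots$ are drawn i.i.d. from a distribution on the unit ball of $\mathbb R^d$, with $\Sigma=\mathbb E[xx^T]$. We assume throughout that $k\ge2$ and $d\ge 2k$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. Hidden constants are absolute.

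A symmetric matrix $M$ is *feasible* if $0\preceq M\preceq I$ and $\operatorname{tr}M=k$. Its loss is $\mathcal L(M)=\langle I-M,\Sigma\rangle$. The minimum loss $L^*$ is attained by the projection onto the top $k$ eigenvectors of $\Sigma$.

MSG starts from $M^{(1)}=(k/d)I$ and performs the updates
$$M^{(t+1)}=\mathcal P\big(M^{(t)}+\eta_tx_tx_t^T\big),$$
where $\mathcal P$ is the Frobenius projection onto the feasible set. The step sizes $\eta_t\ge0$ are fixed in advance, and may depend on all of the problem parameters. As in [4, Section 6.2], the output is the average $\bar M=\frac1T\sum_{t\le T}M^{(t)}$. We write
$$\mathrm{err}=\mathbb E\,\mathcal L(\bar M)-L^*.$$
Randomized rounding to a rank-$k$ projection [4, Section 5.2.1] preserves this quantity.

We will use two descriptions of the update. For the first, let $\sigma_1'\ge\dots\ge\sigma_d'$ be the eigenvalues of $M^{(t)}+\eta_tx_tx_t^T$, and let $\operatorname{clip}(z)=\max(0,\min(1,z))$. The projection keeps the eigenvectors and replaces each $\sigma_i'$ by $\operatorname{clip}(\sigma_i'-s_t)$, where the *shift* $s_t$ makes these sum to $k$ [4, Section 6.2.1]. The sum is at least $k$ for the shift $0$, and at most $k$ for the shift $\sigma'_{k+1}$. We may therefore take $0\le s_t\le\sigma_{k+1}'$.

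For the second, suppose that $\eta_t>0$. Then $M^{(t+1)}$ attains the minimum
$$q_t=\min_{U\text{ feasible}}\ x_t^T(I-U)x_t+\frac{\|U-M^{(t)}\|^2}{2\eta_t}.$$
By strong convexity, every feasible $U$ satisfies
$$\tfrac12\|M^{(t+1)}-U\|^2\le\tfrac12\|M^{(t)}-U\|^2+\eta_t\big(x_t^T(I-U)x_t-q_t\big).\tag{2}$$

## 3 Lower Bounds

### 3.1 Warmup: The Cost of the Shift

When a rare sample raises an unimportant eigenvalue, MSG can lower it again only by shifting. The shift also lowers all $k$ important eigenvalues, and each of these stays low until its own direction is next sampled. A little noise therefore harms the whole solution.

To exploit this, take an integer $1\le f\le k$ and a number $0\le p\le 1/(4k)$. The distribution $\mathcal D_{f,p}$ returns:

- each of the *frequent* vectors $e_1,\dots,e_k$ with probability $1/(2k)$;
- each of the *rare* vectors $e_{k+1},\dots,e_{k+f}$ with probability $p$;
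- the zero vector otherwise.

Here $L^*=fp$, and the iterates stay diagonal. Define the misplaced mass
$$m_t=\sum_{i\le k}\big(1-M^{(t)}_{ii}\big)=\sum_{j>k}M^{(t)}_{jj}.$$
We have $\mathcal L(M^{(t)})-L^*\ge m_t/(2k)-pm_t\ge m_t/(4k)$. Hence $\mathrm{err}\le\epsilon$ implies
$$\sum_{t\le T}\mathbb E\,m_t\le4k\epsilon T.\tag{3}$$
The deficits $\theta_i^{(t)}=1-M_{ii}^{(t)}$ evolve according to
$$\theta_i^{(t+1)}=\operatorname{clip}\big(\theta_i^{(t)}-\eta_t\mathbf 1\{x_t=e_i\}+s_t\big),\qquad s_t\ge0.\tag{4}$$
The following lemma uses nothing about the shift except that all coordinates share it.

**Lemma 1.** *Let the samples come from $\mathcal D_{f,p}$. Let $\theta^{(t)}\in[0,1]^d$ be determined by $x_1,\dots,x_{t-1}$ and obey Equation 4. Define*
$$g_t=\frac1k\sum_{i\le k}\mathbb E\,\theta_i^{(t)},\qquad a_t=\frac1f\sum_{j=k+1}^{k+f}\mathbb E\big[1-\theta_j^{(t)}\big].$$
*For any numbers $\beta\le1$ and $0\le\beta_t\le\min(\eta_t,\beta)$,*
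$$\sum_{t\le T}g_t\ge\frac{kp}{12}\Big(\sum_{t\le T}\beta_t-\beta\sum_{t\le T}a_t\Big)-\frac k2.$$

*Proof.* In Section 6.1. ∎

For MSG, $g_t=\mathbb E\,m_t/k$ and $a_t\le\mathbb E\,m_t/f$. By Equation 3, if $\mathrm{err}\le\epsilon$ on $\mathcal D_{f,p}$, then
$$4\epsilon T+\frac k2\ge\frac{kp}{12}\Big(\sum_{t\le T}\beta_t-\frac{4\beta k\epsilon T}{f}\Big).\tag{5}$$
The choice of $f$ involves a tradeoff. For a given $L^*$, fewer rare directions force larger shifts, but $f$ directions can hold at most $f$ units of misplaced mass. Balancing these effects produces the cube root in Equation 1.

### 3.2 Constant Step Sizes

Equation 5 penalizes large steps. Small steps take too long to leave the starting point. Both failures occur on the same distribution, so even tuning the step size by validation does not help.

**Theorem 2.** *Let $0\le L\le1$ and $0<\epsilon\le1/32$. There is a distribution with $L^*\le L$ on which, for every constant step size $\eta>0$, achieving $\mathrm{err}\le\epsilon$ requires*
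$$T=\Omega\left(\frac k\epsilon+\frac k{\epsilon^2}\min\left\{1,\frac L\epsilon,kL\right\}\right).\tag{6}$$

*Proof.* In Section 6.2. ∎

### 3.3 Arbitrary Step Sizes

A schedule could take large steps briefly and then stop. To handle this, we need a lower bound on the total step size which gives only limited credit to large steps. A few large steps see too little data to separate nearly tied directions. Small steps with a small sum cannot move the iterate far enough to do so.

**Lemma 3.** *Let $0\le L\le1$ and $0<\epsilon\le1/32$, and put $\beta=8\epsilon/(8\epsilon+\min(L,1/4))$. If a schedule achieves $\mathrm{err}\le\epsilon$ on every distribution with $L^*\le L$, then*
$$\sum_{t\le T}\min(\eta_t,\beta)\ge\frac{k}{128\epsilon}.$$

*Proof.* In Section 6.3. ∎

Combining this with Equation 5 gives our general bound. We treat separately the steps $\eta_t=\eta_1/\sqrt t$ used in the experiments of [4, Section 6.4].

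**Theorem 4.** *Under the hypotheses of Lemma 3,*
$$T=\Omega\left(\frac k\epsilon+\frac k{\epsilon^2}\min\left\{1,\ \sqrt L+\frac L{\sqrt\epsilon},\ kL\right\}\right).\tag{7}$$
*If moreover $\eta_t=\eta_1/\sqrt t$, then Equation 6 holds.*

*Proof.* In Section 6.4. ∎

The proofs of Theorems 2 and 4 use only that $M^{(1)}$ is diagonal with $m_1\ge k/2$. They therefore apply to any fixed feasible starting point: take $e_1,\dots,e_d$ to be its eigenvectors, in increasing order of eigenvalue.

### 3.4 Other Distance Generating Functions

Cotter [4, Section 5.4] suggests obtaining new PCA algorithms by varying the distance generating function of mirror descent. Write $W=I-M$, and let $\Psi(W)=\operatorname{tr}\psi(W)$, where $\psi$ is strictly convex and continuously differentiable on $[0,1]$. Starting again from $M^{(1)}=(k/d)I$, the update is
$$W^{(t+1)}=\operatorname*{argmin}_{W:\ I-W\text{ feasible}}\ \eta\,x_t^TWx_t+\Psi(W)-\big\langle\psi'(W^{(t)}),W\big\rangle.$$
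By adding a linear function to $\psi$ and rescaling $\psi$ and $\eta$, we may assume that $\psi'(0)=0$ and $\psi'(1)=1$.

Let $\omega$ be the least concave majorant of $\psi'$. Since $\psi'(z)\le\psi'(u)+z/u$ for every $u\in(0,1]$, we have $\omega(\epsilon)\to0$ as $\epsilon\to0$.

**Theorem 5.** *There are $c_\psi,\epsilon_\psi>0$, depending only on $\psi$, with the following property. For $\epsilon\le\epsilon_\psi$ and $k\ge1/\epsilon$, there is a distribution with $L^*=\epsilon$ on which, for every constant step size, achieving $\mathrm{err}\le\epsilon$ requires*
$$T\ge\frac{c_\psi\,k}{\epsilon\,\omega(\epsilon)}.$$

*Proof.* In Section 6.5. ∎

Hence no such algorithm attains the optimistic $O(k/\epsilon)$. For the Schatten regularizer $\psi(z)=z^r/r$ with $1<r\le2$, the bound is of order $k/\epsilon^r$. The entropy used by Warmuth and Kuzmin avoids the theorem because its slope is unbounded at zero.

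## 4 Upper Bounds

### 4.1 Constant Step Sizes

The hard distributions above are diagonal, so one might expect samples which do not commute with the iterate to be harder still. We will see that they are not.

The quantity to control is the amount by which an update reduces the loss on its own sample:
$$\delta_t=x_t^T\big(M^{(t+1)}-M^{(t)}\big)x_t.$$
Because projections are non-expansive, $\delta_t\le\eta_t$, which gives the known rate. We will instead charge $\delta_t$ to the trace removed by the shift, and that trace to the loss of the comparator.

**Lemma 6.** *Let $x_1,\dots,x_T$ be any vectors in the unit ball, let $\eta_t>0$, and let $M^*$ be any rank-$k$ projection. With $A=\sum_{t\le T}\eta_t\,x_t^T(I-M^*)x_t$,*
$$\sum_{t\le T}\delta_t\le2k+1+2A+\min\big\{\sqrt{2TA},\ 2(k+1)A\big\}.$$

*Proof.* In Section 6.6. ∎

**Theorem 7.** *In the setting of Lemma 6, let $\eta_t=\eta\le1$ and $B=\sum_{t\le T}x_t^T(I-M^*)x_t$. Then*
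$$\sum_{t\le T}x_t^T\big(M^*-M^{(t)}\big)x_t=O\left(\frac k\eta+\min\big\{\eta T,\ \sqrt{\eta TB},\ \eta kB\big\}\right).$$
*In particular, for i.i.d. data with $L^*\le L$,*
$$\mathrm{err}=O\left(\frac k{\eta T}+\min\big\{\eta,\ \sqrt{\eta L},\ \eta kL\big\}\right).$$

*Proof.* In Section 6.7. ∎

Tuning $\eta$ gives the regret bound $O\big(k+\min\{\sqrt{kT},(kTB)^{1/3},k\sqrt B\}\big)$.

### 4.2 Geometrically Decaying Step Sizes

Equation 7 is sometimes smaller than Equation 6, and the next result shows that schedules really can help. Large early steps find the important directions. Smaller ones then remove the deficits which the large steps left behind.

**Theorem 8.** *Suppose that $L^*\le L\le\alpha$, where $0<\alpha\le1/4$, and take $\eta_t=(1-\alpha/k)^t$. Then*
$$\mathbb E\,\mathcal L(\bar M)=O\left(\alpha\log\frac1\alpha+\frac kT+\frac k{\alpha T}\min\left\{\sqrt{L\log\tfrac1\alpha},\ kL\right\}\right).$$
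*Furthermore, $\mathbb E\,\mathcal L(M^{(t)})=O(\alpha\log\frac1\alpha)$ for every $t\ge\frac k\alpha\ln\frac k{\alpha^2}$.*

*Proof.* In Section 6.8. ∎

### 4.3 Putting it Together

Let $\Gamma=\min\{1,L/\epsilon,kL\}$. In Theorem 7, take $\eta=\min(1,c\epsilon/\Gamma)$ for a small constant $c$. Then $O(k/(\eta\epsilon))=O(k/\epsilon+k\Gamma/\epsilon^2)$ samples give $\mathrm{err}\le\epsilon$. This matches Theorem 2 for all values of the parameters, and solving for $\epsilon$ gives Equation 1.

The bound for arbitrary schedules is tight in the following cases.

- If $\epsilon\le1/k^2$, or $L\le1/k^2$, or $L\ge\sqrt\epsilon$, then the minimum in Equation 7 is at least $\Gamma$. No schedule improves on a constant step by more than a constant factor.
- If $L\le c\epsilon/\log(1/\epsilon)$, then Theorem 8 with $\alpha=c\epsilon/\log(1/\epsilon)$ matches Equation 7 up to logarithmic factors. In this range the last iterate needs only $\tilde O(k/\epsilon)$ samples.

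We have not shown that Equation 7 is tight in the remaining range, where $c\epsilon/\log(1/\epsilon)<L<\sqrt\epsilon$ and both $L$ and $\epsilon$ exceed $1/k^2$. Our lower bounds also do not cover step sizes which adapt to the samples during the run, or the heuristic of returning the top $k$ eigenvectors.

## 5 Relationship to Other Methods

### 5.1 Online PCA

The closest work is that of Nie, Kotłowski and Warmuth [11]. They show that gradient descent and the entropic algorithm both have optimal regret as a function of $T$. In terms of a budget $B$ on the comparator's loss, the entropic algorithm has regret $O(\sqrt{kB}+k)$. In contrast, gradient descent with a fixed step can be forced to suffer $\Omega(\max\{\min\{B,k\sqrt B\},k\})$.

The adversarial separation, including the term $k\sqrt B$, is thus due to them. The case $f=1$ of our construction should be viewed as a stochastic counterpart of their result.

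Our lower bounds need only i.i.d. data, and extend to all schedules and to other regularizers. They are also larger for small budgets. When the expected comparator loss is $B=k$ and $T\ge k^3$, we obtain expected regret $\Omega(k^{3/2})$, where their bound gives $\Omega(k)$. Theorem 7 supplies a matching upper bound, and the regime $(kTB)^{1/3}$ appears to be new.

### 5.2 Other Fast Rates

Srebro, Sridharan and Tewari [12] prove optimistic rates for smooth nonnegative losses, using the fact that a small loss forces a small gradient. This fails for the relaxed PCA loss, whose gradient does not depend on the iterate.

Faster rates for regularized and mini-batched variants of MSG are known under eigengap assumptions [3, 10]. There is also an extensive theory of Oja's algorithm and related low-memory methods, including gap-free and online guarantees [1, 7, 9, 15]. These results concern different updates, and do not determine how MSG depends on $L^*$.

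### 5.3 Proof Techniques

Lemma 3 combines Assouad's method with the non-expansive coupling familiar from the stability analysis of stochastic gradient descent [8]. The proof of Theorem 8 uses a Moreau envelope as its potential, following Davis and Drusvyatskiy [5]. It is related to the moving comparators in the last-iterate analysis of Zamani and Glineur [14]. The benefit of geometric decay for the last iterate was shown for least squares by Ge et al. [6].

## 6 Proofs

### 6.1 Proof of Lemma 1

Let $w=\lfloor k/2\rfloor$, so that $k/3\le w\le k/2$, and let $H=\sum_{t\le T}\beta_t$. We may assume that $T>w$ and $H\ge\beta\sum_{t\le T}a_t$, since otherwise the right-hand side of the claim is negative.

For $1\le t\le T-w$, consider the window of steps $t,\dots,t+w-1$, and define
$$Z_t=\min\Big(1,\sum_{r=t}^{t+w-1}s_r\Big),\qquad h_t=\sum_{r=t}^{t+w-1}\beta_r.$$
At least $k/2$ frequent vectors are not sampled in this window. Each of them has $\theta_i^{(t+w)}\ge Z_t$, so
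$$g_{t+w}\ge\tfrac12\mathbb E Z_t.\tag{8}$$

Now consider a rare vector $e_j$. We always have $\theta_j^{(t+w)}\le\theta_j^{(t)}+Z_t$. If its first appearance in the window is at step $r$, then
$$\theta_j^{(t+w)}\le\max\big(0,\theta_j^{(t)}-\beta_r\big)+Z_t\le(1-\beta_r)\theta_j^{(t)}+Z_t.$$
Both bounds are trivial if $Z_t=1$, and otherwise follow by iterating Equation 4.

The first appearance is at step $r$ with probability $p(1-p)^{r-t}\ge p/2$, independently of $\theta^{(t)}$. Taking expectations and averaging over $j$,
$$a_{t+w}\ge a_t+\tfrac p2h_t(1-a_t)-\mathbb EZ_t.$$

We sum this over $t\le T-w$. The differences $a_{t+w}-a_t$ sum to at most $w$. Also, $h_t\le w\beta$ and $\sum_th_t\ge w(H-w)$. Since $pw\le1/8$, we obtain
$$\sum_{t\le T-w}\mathbb EZ_t\ge\frac{pw}2\Big(H-\beta\sum_{t\le T}a_t\Big)-2w.$$
Equation 8 and the bounds on $w$ complete the proof. ∎

### 6.2 Proof of Theorem 2

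Take $\mathcal D_{f,p}$ with $f=\lceil8\epsilon k\rceil$ and $p=\min(L/f,1/(4k))$. Then $f\le k$ and $L^*\le L$. Since $f\le9\max(1,\epsilon k)$, we have $kp\ge\Gamma/9$, where $\Gamma=\min\{1,L/\epsilon,kL\}$.

Suppose that $\mathrm{err}\le\epsilon$, and let $\beta=\min(\eta,1)$. We have $m_1\ge k/2$, and by Equation 4 each step decreases $m_t$ by at most $\beta$. Thus $m_t\ge k/4$ whenever $t-1\le k/(4\beta)$.

This range cannot include every $t\le T$, because Equation 3 would then give $\epsilon\ge1/16$. Hence $\sum_{t\le T}m_t\ge k^2/(16\beta)$, and Equation 3 yields
$$T\ge\beta T\ge\frac k{64\epsilon}.$$

Now apply Equation 5 with $\beta_t=\beta$. Because $f\ge8\epsilon k$, its bracket is at least $\beta T/2$, so
$$4\epsilon T+\frac k2\ge\frac{\Gamma\beta T}{216}.\tag{9}$$
The left-hand side is at most $36\epsilon T$, and the right-hand side is $\Omega(\Gamma k/\epsilon)$. Therefore $T=\Omega(\Gamma k/\epsilon^2)$. ∎

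### 6.3 Proof of Lemma 3

Let $\Delta=8\epsilon$, $L_0=\min(L,1/4)$ and $H=\sum_{t\le T}\min(\eta_t,\beta)$. Suppose for a contradiction that $H\Delta/k<1/16$.

For $\sigma\in\{\pm1\}^k$, define a distribution as follows. In each pair $(e_i,e_{k+i})$, one vector has probability $(L_0+\Delta)/k$ and the other has probability $L_0/k$. The more likely one is $e_i$ exactly when $\sigma_i=1$. The remaining probability goes to the zero vector. Then $L^*=L_0$.

Put $X_i=\bar M_{ii}-\bar M_{k+i,k+i}\in[-1,1]$. The first $2k$ diagonal entries of $\bar M$ sum to at most $k$, so
$$\mathcal L(\bar M)-L^*\ge\frac\Delta{2k}\sum_{i\le k}(1-\sigma_iX_i).\tag{10}$$
We bound the change in $\mathbb EX_i$ caused by flipping $\sigma_i$, replacing the samples in two stages.

*Large steps.* There are at most $H/\beta$ steps with $\eta_t>\beta$. The Hellinger affinity between the two distributions of one sample is
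$$1-\frac{\big(\sqrt{L_0+\Delta}-\sqrt{L_0}\big)^2}k\ge1-\frac{\beta\Delta}k.$$
The joint distributions of these samples therefore have affinity at least $1-H\Delta/k$, and total variation distance at most $\sqrt{2H\Delta/k}$. Replacing them changes $\mathbb EX_i$ by at most $2\sqrt{2H\Delta/k}$.

*Small steps.* Couple each remaining sample with its replacement so that they differ with probability $\Delta/k$. When they differ, their outer products are at distance $\sqrt2$. Since $\mathcal P$ is non-expansive, the two iterates are at expected distance at most $\sqrt2H\Delta/k$ at all times. As $X_i$ is $\sqrt2$-Lipschitz in $\bar M$, its expectation changes by at most $2H\Delta/k$.

The total change is less than $2/\sqrt8+1/8<1$. Hence, for uniformly random $\sigma$, we have $\mathbb E[\sigma_iX_i]\le1/2$ for every $i$. By Equation 10, some $\sigma$ has $\mathrm{err}\ge\Delta/4=2\epsilon$, which is a contradiction. ∎

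### 6.4 Proof of Theorem 4

Let $\beta$ be as in Lemma 3, and put $\beta_t=\min(\eta_t,\beta)$ and $H=\sum_{t\le T}\beta_t$. Then $T\ge H\ge k/(128\epsilon)$. This proves the first term of Equation 7, and shows that
$$4\epsilon T+k/2\le68\epsilon T.\tag{11}$$

For the second term we may assume that $L>0$. Define
$$L'=\min\Big(L,\max\Big(\frac\beta{16},\frac1{4k}\Big)\Big),\qquad f=\big\lceil k\sqrt{\beta L'}\big\rceil,\qquad p=\frac{L'}f.$$
Clearly $1\le f\le k$. If $L'\le1/(4k)$, then $p\le1/(4k)$. Otherwise $L'\le\beta/16$, and again $p\le\sqrt{L'/\beta}/k\le1/(4k)$. So $\mathcal D_{f,p}$ is well defined, it has $L^*=L'\le L$, and Equation 5 applies to it.

Let $\Gamma'=\min(kL',\sqrt{L'/\beta})$. Then $kp\ge\Gamma'/2$ and $f/(\beta k)\ge\Gamma'$. There are two cases.

- If $4\beta k\epsilon T/f\ge H/2$, then $\epsilon T\ge H\Gamma'/8$.
- Otherwise, Equations 5 and 11 give $68\epsilon T\ge H\Gamma'/48$.

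In both cases $T=\Omega(k\Gamma'/\epsilon^2)$. Equation 7 follows, because
$$\Gamma'\ge\min\Big(\frac14,\ kL,\ \sqrt{L/\beta}\Big)\qquad\text{and}\qquad\frac L\beta\ge L+\frac{L^2}{32\epsilon}.$$

Finally, suppose that $\eta_t=\eta_1/\sqrt t$, and let $\beta'=\min(1,\eta_T)$. Since $\sum_t\eta_t\le2T\eta_T$, we have $2\beta'T\ge H\ge k/(128\epsilon)$. All steps are at least $\beta'$. On the distribution of Section 6.2, Equation 9 therefore holds with $\beta'$ in place of $\beta$. Together with Equation 11, this gives Equation 6. ∎

### 6.5 Proof of Theorem 5

Assume that $\epsilon<1/32$. Take $\mathcal D_{f,p}$ with $f=\lceil16\epsilon k\rceil\le17\epsilon k$ and $p=\epsilon/f$. Then $L^*=\epsilon$ and $1/17\le kp\le1/16$.

If $W^{(t)}$ is diagonal, then the update minimizes a strictly convex function which is invariant under conjugation by diagonal sign matrices. Hence $W^{(t+1)}$ is diagonal too. The optimality conditions say that $\theta_i^{(t)}=\psi'(W_{ii}^{(t)})$ obeys Equation 4, with $s_t$ the multiplier of the trace constraint. We may take $s_t\ge0$, since the trace is nondecreasing in the shift and is at most $d-k$ at shift zero. Thus Lemma 1 applies.

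Suppose that $\mathrm{err}\le\epsilon$, so that Equation 3 holds, and let $\beta=\min(\eta,1)$. We need three estimates.

First, $\mathbb EW^{(t)}_{ii}$ averages at most $4\epsilon$ over $t\le T$ and $i\le k$. Since $\omega$ is concave and nondecreasing, $\sum_tg_t\le T\omega(4\epsilon)\le4T\omega(\epsilon)$.

Second, $\mathbb EM^{(t)}_{jj}$ averages at most $4k\epsilon/f\le1/4$ over $t\le T$ and the rare coordinates. By Markov's inequality, $W_{jj}^{(t)}\ge1/2$ with average probability at least $1/2$. Hence $\sum_t(1-a_t)\ge T\psi'(1/2)/2$.

Third, let $\kappa=\psi'(1/2)-\psi'(1/4)>0$. Initially every $W_{ii}\ge1/2$, and each step lowers at most one $\theta_i$, by at most $\beta$. While $t-1\le\kappa k/(2\beta)$, at least $k/2$ frequent coordinates therefore have $W_{ii}^{(t)}\ge1/4$, and so $m_t\ge k/8$. By Equation 3 this range cannot include every $t\le T$, and consequently $\beta T\ge\kappa k/(64\epsilon)$.

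Substituting these estimates into Lemma 1, with $\beta_t=\beta$, gives
$$4T\omega(\epsilon)\ge\frac{\psi'(1/2)}{408}\cdot\frac{\kappa k}{64\epsilon}-\frac k2.$$
For $\epsilon$ small enough in terms of $\psi$, the subtracted term is at most half of the first. ∎

### 6.6 Proof of Lemma 6

Write $W^*=I-M^*$. Let $Y_t$ have the same eigenvectors as $M^{(t)}+\eta_tx_tx_t^T$, with eigenvalues $\min(\sigma_i',s_t)$. By interlacing, only $\sigma_1'$ can exceed $1$. Hence
$$M^{(t+1)}=M^{(t)}+\eta_tx_tx_t^T-Y_t-\zeta_tv_tv_t^T,\tag{12}$$
where $v_t$ is a unit eigenvector for $\sigma_1'$ and $\zeta_t=\max(0,\sigma_1'-s_t-1)$. Taking traces gives $\operatorname{tr}Y_t+\zeta_t=\eta_t\|x_t\|^2$.

**Step 1: $\delta_t\le2\operatorname{tr}Y_t$.** We drop the index $t$. By Equation 12,
$$\delta\le\eta\|x\|^4-\zeta\langle v,x\rangle^2=\|x\|^2\operatorname{tr}Y+\zeta\big(\|x\|^2-\langle v,x\rangle^2\big).$$
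If $\zeta=0$, we are done. Otherwise let $b=\sigma_1'-1\ge\zeta>0$ and $W=I-M^{(t)}$.

The eigenvector equation reads $(bI+W)v=\eta\langle x,v\rangle x$. Since $bI+W$ is invertible, $\langle x,v\rangle\ne0$. Thus $y=b(bI+W)^{-1}x$ is parallel to $v$, and $\langle x,y\rangle=b/\eta$.

Moreover, $x-y=Rx$, where $R=W(bI+W)^{-1}$ satisfies $0\preceq R\preceq I$. It follows that
$$\|x\|^2-\langle v,x\rangle^2\le\|x-y\|^2\le x^TRx=\|x\|^2-\frac b\eta\le\frac{\operatorname{tr}Y}\eta.$$
Since $\zeta\le\eta$, the claim follows.

**Step 2: the shift removes misplaced mass.** Because $s_t\le\sigma'_{k+1}$, the top $k+1$ eigenvalues of $Y_t$ equal $s_t$. The quantity $\langle W^*,Y_t\rangle$ is at least the sum of the $d-k$ smallest eigenvalues, so
$$\langle W^*,Y_t\rangle\ge\operatorname{tr}Y_t-ks_t\ge s_t.\tag{13}$$
Equation 12 also gives
$$\langle W^*,M^{(t+1)}\rangle\le\langle W^*,M^{(t)}\rangle+\eta_t\,x_t^TW^*x_t-\langle W^*,Y_t\rangle,\tag{14}$$
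starting from $\langle W^*,M^{(1)}\rangle=(d-k)k/d$.

**Step 3: the early steps.** Let $\tau$ be the first time at which $s_1+\dots+s_\tau\ge k/d$, or $T+1$ if there is none. By Equations 13 and 14,
$$\sum_{t<\tau}\operatorname{tr}Y_t\le\frac{k^2}d+\frac{(d-k)k}d+A=k+A.$$
So $\sum_{t<\tau}\delta_t\le2k+2A$. If $\tau>T$ we are done. Otherwise, note that $\delta_\tau\le1$.

For $t\le\tau$, every eigenvalue of $M^{(t)}$ is at least $k/d-\sum_{r<t}s_r$. Hence
$$Y_t\succeq\min\Big(s_t,\ \frac kd-\sum_{r<t}s_r\Big)I,\qquad\text{and so}\qquad\sum_{t\le\tau}Y_t\succeq\frac kdI.$$
Let $A_1$ be the contribution of the steps $t\le\tau$ to $A$. Equation 14 now shows that $\langle W^*,M^{(\tau+1)}\rangle\le A_1$.

**Step 4: the later steps.** Summing Equation 14 over $t>\tau$ gives $\sum_{t>\tau}\langle W^*,Y_t\rangle\le A$. Equation 13 gives $\operatorname{tr}Y_t\le(k+1)\langle W^*,Y_t\rangle$. By Step 1,
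$$\sum_{t>\tau}\delta_t\le2(k+1)A.$$

For the other bound, every feasible $M$ satisfies $\|M-M^*\|^2\le2k-2\langle M,M^*\rangle=2\langle W^*,M\rangle$. Also, $\delta_t^2\le\|M^{(t+1)}-M^{(t)}\|^2\le2\eta_tq_t$. Summing Equation 2 with $U=M^*$,
$$\sum_{t>\tau}\delta_t^2\le\|M^{(\tau+1)}-M^*\|^2+2(A-A_1)\le2A.$$
The Cauchy–Schwarz inequality gives $\sum_{t>\tau}\delta_t\le\sqrt{2TA}$. ∎

### 6.7 Proof of Theorem 7

We have $\|M^{(1)}-M^*\|^2\le k$, so summing Equation 2 gives $\sum_tq_t\le B+k/(2\eta)$. By the definitions of $q_t$ and $\delta_t$,
$$x_t^T\big(I-M^{(t)}\big)x_t\le q_t+\delta_t.\tag{15}$$
The regret is therefore at most $k/(2\eta)+\sum_t\delta_t$.

We bound the sum either by $\eta T$, or by Lemma 6 with $A=\eta B$. Since $A\le T$, we have $A\le\min(\sqrt{TA},kA)$, and the first claim follows.

For the second, take $M^*$ to be optimal for $\Sigma$, so that $\mathbb EB\le TL$. As $x_t$ is independent of $M^{(t)}$, the expected regret equals $T\cdot\mathrm{err}$. The bound is concave in $B$, so Jensen's inequality completes the proof. ∎

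### 6.8 Proof of Theorem 8

Let $n=k/\alpha$ and $\rho_t=\sum_{r\ge t}\eta_r=n\eta_t$, so that $\rho_1=n-1$. Define the potential
$$\phi_t=\min_{U\text{ feasible}}\ \mathcal L(U)+\frac{\|M^{(t)}-U\|^2}{2\rho_t}.$$
Let $\mathbb E_t$ denote expectation over $x_t$. We apply Equation 2 to the minimizing $U$, and use $\rho_{t+1}=\rho_t-\eta_t$. This gives $\rho_{t+1}\mathbb E_t\phi_{t+1}\le\rho_t\phi_t-\eta_t\mathbb E_tq_t$, or equivalently
$$\mathbb E_t\phi_{t+1}\le\phi_t+\frac{\phi_t-\mathbb E_tq_t}{n-1}.\tag{16}$$
In the next two steps we drop the index $t$, and write $W=I-M$.

**Step 1: a lower bound on $q$.** For any vector $y$, let $G=xx^T-yy^T$. Every feasible $U$ has $x^T(I-U)x\ge\langle G,I-U\rangle$. Minimizing the resulting quadratic over all matrices $U$ gives
$$q\ge\langle G,W\rangle-\tfrac\eta2\|G\|^2.$$
The choice $y=0$ shows that $\mathbb E_tq\ge\mathcal L(M)-\eta/2\ge\phi-\eta/2$.

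Next choose $y=(I-R)x$ with $R=W(W+2\eta I)^{-1}$. Then $\|G\|\le2\|Rx\|$, and so
$$q\ge x^T\big(2WR-WR^2-2\eta R^2\big)x=x^TW^2(W+2\eta I)^{-1}x.$$
Define $\hat M=I-(1+2\eta)W^2(W+2\eta I)^{-1}$. We have shown that $\mathcal L(\hat M)\le(1+2\eta)\mathbb E_tq$. For $z\in[0,1]$,
$$z-\frac{(1+2\eta)z^2}{z+2\eta}=\frac{2\eta z(1-z)}{z+2\eta}\in\big[0,\,2\eta(1-z)\big].$$
Hence $M\preceq\hat M\preceq I$, and the excess trace $\nu=\operatorname{tr}\hat M-k$ is at most $2\eta k$.

**Step 2: removing the excess trace.** Let $\Pi$ project onto the bottom $d-k$ eigenvectors of $\hat M^{1/2}\Sigma\hat M^{1/2}$. This matrix has the same eigenvalues as $\Sigma^{1/2}\hat M\Sigma^{1/2}\preceq\Sigma$. Therefore $D_0=\hat M^{1/2}\Pi\hat M^{1/2}$ satisfies
$$0\preceq D_0\preceq\hat M,\qquad\operatorname{tr}D_0\ge\nu,\qquad\langle D_0,\Sigma\rangle\le L^*.$$
Scale $D_0$ down to a matrix $D$ of trace $\nu$. Then $U=\hat M-D$ is feasible.

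Both $\hat M-M$ and $D$ lie between $0$ and $I$ and have trace $\nu$, so $\|U-M\|^2\le2\nu\le4\eta k$. Using this $U$ in the definition of $\phi$,
$$\phi\le(1+2\eta)\mathbb E_tq+L^*+\frac{2k}n\le(1+2\eta)\mathbb E_tq+3\alpha.$$
Together with the bound from $y=0$, this gives
$$\phi_t-\mathbb E_tq_t\le2\eta_t\phi_t+\min(3\alpha,\eta_t).\tag{17}$$

**Step 3: the last iterate.** Let $N=\lceil n\ln(1/\alpha)\rceil$, so that $\sum_{t>N}\eta_t\le n\alpha=k$. We also have $\phi_1\le L^*+k/(2(n-1))\le2\alpha$. Since $\sum_{t\ge1}\eta_t=n-1$, Equations 16 and 17 give, for every $t$,
$$\mathbb E\phi_t\le e^2\Big(2\alpha+\frac{3\alpha N+k}{n-1}\Big)=O\Big(\alpha\log\frac1\alpha\Big).$$
The loss is $1$-Lipschitz, so $\mathcal L(M^{(t)})\le\phi_t+\rho_t/2$. For $t\ge n\ln(n/\alpha)$ we have $\rho_t\le\alpha$, which proves the second claim.

**Step 4: the average.** Rearranging Equation 16 and summing,
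$$\sum_{t\le T}\mathbb Eq_t\le\sum_{t\le T}\mathbb E\phi_t+(n-1)\phi_1=O\Big(T\alpha\log\frac1\alpha+k\Big).$$
We apply Lemma 6 to the first $\min(N,T)$ steps, with $M^*$ optimal for $\Sigma$, so that $\mathbb EA\le nL\le k$. For the later steps we use $\delta_t\le\eta_t$. This gives
$$\sum_{t\le T}\mathbb E\delta_t=O\Big(k+n\min\Big\{\sqrt{L\log\tfrac1\alpha},\ kL\Big\}\Big).$$
Substituting both bounds into Equation 15 and dividing by $T$ proves the first claim. ∎
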